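# A Multigrid V-Cycle with Contraction Number $4^{-p}$ for Isogeometric Analysis on Uniform Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Neumann problem for $-\Delta u+u=f$ on $(0,1)^d$, $d\ge2$, discretized by tensor product splines of degree $p$ and maximum smoothness on uniform dyadic grids. Hofreither and Takacs constructed a multigrid method for this problem which, with sufficiently many smoothing steps, has a convergence rate independent of the mesh size and the degree. We construct a different smoother for which the V-cycle with a single smoothing step reduces the energy norm of the error by the factor $4^{-p}$, for every mesh size, degree and dimension.

For fixed $d$ and $N=n^d$ unknowns, one cycle takes $\mathcal O(N\log p+n^{d-1}p^2\log^2p)$ operations in exact arithmetic, which is $\mathcal O(N\log p)$ if $n\ge p^2\log p$. Full multigrid reaches discretization accuracy within the same bound. The smoother approximates the discrete heat flow. It is based on a splitting of the spline space into periodic splines and a boundary space, which is exact up to an exponentially small error. The constants in the operation counts are large, and the result is a theoretical one.

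## 1 Introduction

Isogeometric Analysis (IgA) [8] discretizes partial differential equations with the spline spaces used in geometric design. Smooth splines of high degree $p$ give high accuracy with few unknowns. To profit from this, one needs linear solvers whose cost grows slowly with $p$.

Multigrid methods with classical smoothers deteriorate as $p$ grows. Remedies were derived from the symbol of the stiffness matrix [4] and from mass smoothers with a boundary correction [7]. Building on [20], Hofreither and Takacs [6] introduced the subspace corrected mass smoother. Their main theorem gives, for each dimension $d$, a damping parameter and a number of smoothing steps for which the two-grid rate is bounded by a constant below one, independently of the mesh size $h$ and of $p$. The W-cycle is covered as well. For $N=n^d$ unknowns, setting up and applying their smoother costs $\mathcal O(pN+p^{3d})$ operations.

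This approach was later extended to multi-patch domains [19], and to fourth order problems and quasi-uniform grids (see [18], where the V-cycle bound depends on the number of levels). A second line of work uses diagonalization. The fast diagonalization method [10, 15] is a direct solver of cost $\mathcal O(N^{1+1/d})$. Montardini, Takacs and Tani [12] combined the splitting of [6] with the fast Fourier transform (FFT) and obtained a robust preconditioner of cost $\mathcal O(N(\log N+p))$. For low order elements, multilevel preconditioners with a condition number independent of $d$ are known [5].

The robust methods of [6, 7, 12] guarantee a fixed error reduction per iteration. However, the discretization error of a smooth solution drops by a factor of about $2^{-p}$ with each refinement. The usual analysis of nested iteration therefore calls for order $p$ iterations on each level. For the method of [6], this gives $\mathcal O(p^2N)$ operations even if residuals are computed in Kronecker form.

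We keep the model problem, the spline spaces and the coarse-grid correction of [6], and change the smoother. For $d\ge2$ and uniform dyadic grids, we prove the following.

- The V-cycle with one smoothing step has contraction number at most $4^{-p}$, for all $h$, $p$ and $d$ (Theorem 9).
- For fixed $d$, one cycle costs $\mathcal O(N\log p+n^{d-1}p^2\log^2p)$ operations (Theorem 11). This is $\mathcal O(N\log p)$ for $n\ge p^2\log p$, and $\mathcal O(N\log^2p)$ under the assumption $p^2\lesssim h^{-1}$ of [6]. On no grid does the cost exceed $\mathcal O(Np\log p)$. The cost per unknown is polynomial in $d$.
- Full multigrid with one cycle per level reaches discretization accuracy at the same cost (Corollary 12).

In operation counts, $\log p$ stands for $\log(p+1)$. A new smoother is needed for these results. With a fixed number of steps, the two-grid rate of [6] stays away from zero as $p$ grows if $d\ge3$, and it tends to one as $d$ grows (Proposition 10).

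Several ideas in the construction are known. Cutting the inverse of an elliptic operator at a finite heat time goes back to Ewald summation, and Jiang and Greengard [9] use a multilevel version with short Fourier transforms for convolution kernels. Our boundary correction has the form of the projected updates of matrix functions in [1, 2]. Geometrically graded poles go back to Newman [13]. The new parts are a boundary space of dimension $\mathcal O(p\log p)$, for fixed $d$, which gives exponential accuracy for splines, and a V-cycle analysis which is uniform in $h$, $p$ and $d$.

The paper is organized as follows. Section 2 fixes the setting and recalls a convergence criterion. Section 3 develops the splitting of the univariate spline space. In Section 4, we define the smoother and prove convergence. Section 5 treats the computational costs. The approximation property is proved in the Appendix.

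## 2 Preliminaries

### 2.1 Spline spaces and B-splines

Let $p\ge1$. On level $\ell$, let $m=2^\ell$ and $h=1/m$. Let $S$ be the space of $C^{p-1}$ splines of degree $p$ on the uniform partition of $(0,1)$ into $m$ intervals. Its dimension is $n=m+p$. We attach the index $\ell$ to these quantities only where necessary.

We identify $S$ with $\mathbb R^n$ through the B-splines $\varphi_1,\dots,\varphi_n$ with open knot vector, and use the scaled matrices
$$M_{ij}=h^{-1}\int_0^1\varphi_i\varphi_j\,dx,\qquad K_{ij}=h\int_0^1\varphi_i'\varphi_j'\,dx .$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $(\cdot,\cdot)_0$, $\|\cdot\|_0$ for the $L_2$ product and norm. The letter $c$ denotes a generic absolute constant, so that $c^p$ absorbs powers of $p$.

We use two published estimates. By [16], B-splines of order $k=p+1$ satisfy
$$k^{-2}4^{-k}\sum_j u_j^2\frac{|\operatorname{supp}\varphi_j|}{k}\le\Big\|\sum_ju_j\varphi_j\Big\|_0^2\le\sum_j u_j^2\frac{|\operatorname{supp}\varphi_j|}{k}.$$
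By [17, Theorem 3.91], polynomials of degree $p$ on an interval of length $h$ satisfy $\|v'\|_0\le2\sqrt3\,p^2h^{-1}\|v\|_0$. Hence
$$c^{-p}I\le M\le I,\qquad 0\le K\le12p^4M. \tag{1}$$

### 2.2 Isogeometric model problem

Let $d\ge2$ and $\Omega=(0,1)^d$. We seek $u\in H^1(\Omega)$ with
$$a(u,v):=\int_\Omega(\nabla u\cdot\nabla v+uv)\,dx=\langle f,v\rangle\qquad\forall v\in H^1(\Omega).$$
The energy norm is $\|v\|_A=a(v,v)^{1/2}$. We discretize in $V_\ell=S_\ell^{\otimes d}$ and denote the $a$-orthogonal projector onto $V_\ell$ by $T_\ell$. The operator $A_\ell:V_\ell\to V_\ell$ is defined by $(A_\ell u,v)_0=a(u,v)$, so the Galerkin equation takes the form $A_\ell u_\ell=f_\ell$.

### 2.3 A multigrid framework

Fix a coarsest level $\ell_0$, a finest level $L$, and linear smoothers $B_\ell:V_\ell\to V_\ell$. On level $\ell_0$, the V-cycle is an exact solve. On a level $\ell>\ell_0$, it first performs the smoothing step
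$$u\leftarrow u+B_\ell(f_\ell-A_\ell u).$$
It then adds the result of one V-cycle for the Galerkin residual equation in $V_{\ell-1}$, started from zero. With $G_\ell=I-B_\ell A_\ell$, the error propagators are
$$E_{\ell_0}=0,\qquad E_\ell=(I-T_{\ell-1}+E_{\ell-1}T_{\ell-1})G_\ell .$$
The following criterion is essentially that of McCormick [11].

**Lemma 1.** Let $\varepsilon>0$. Suppose that for all $\ell>\ell_0$ and $u\in V_\ell$,
$$\|(I-T_{\ell-1})G_\ell u\|_A^2\le\varepsilon^2\big(\|u\|_A^2-\|G_\ell u\|_A^2\big). \tag{2}$$
Then $\|E_\ell\|_A\le\varepsilon$ for all $\ell\ge\ell_0$.

*Proof.* By orthogonality and induction,
$$\|E_\ell u\|_A^2\le\|(I-T_{\ell-1})G_\ell u\|_A^2+\varepsilon^2\|G_\ell u\|_A^2\le\varepsilon^2\|u\|_A^2.\qquad\square$$

## 3 An almost exact splitting of the spline space

Throughout this section, $q\ge p$ is an integer which controls the accuracy. We set
$$i_*=\lfloor\log_2(3p+3)\rfloor,\qquad r=q(i_*+1), \tag{3}$$
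and assume $m\ge12dr$.

For a subspace $W\subset S$, choose a basis $(w_j)$ with $w_i^\top Mw_j=\delta_{ij}$ and $w_i^\top Kw_j=\lambda_j\delta_{ij}$. By (1), $0\le\lambda_j\le12p^4$. The Galerkin heat matrix and resolvent of $W$ are
$$H_W(s)=\sum_je^{-s\lambda_j}w_jw_j^\top,\qquad R_W(z)=\sum_j\frac{w_jw_j^\top}{z+\lambda_j}.$$
Our aim is to approximate $H_S(s)$ for all $0\le s\le16p$ at once. Where complex numbers occur, subspaces are complexified.

Let $\Gamma$ be the positively oriented curve of points at distance $140$ from $[-12p^4,0]$. On $\Gamma$, we have $|z|\ge140$ and $\operatorname{Re}z\le140$. For every $W$, the residue theorem and (1) give
$$H_W(s)=\frac1{2\pi\mathrm i}\oint_\Gamma e^{sz}R_W(z)\,dz,\qquad \|R_W(z)\|+\|K+zM\|\le c^p\quad(z\in\Gamma). \tag{4}$$

### 3.1 The symbols in the complex plane

The B-splines $\varphi_{p+1},\dots,\varphi_m$ are translates of the scaled cardinal B-spline. Therefore the rows of $M$ and $K$ with indices in
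$$J=\{2p+1,\dots,m-p\}$$
are rows of symmetric Toeplitz matrices of half-bandwidth $p$. By Poisson summation, their symbols are
$$\mu(\theta)=\sum_{l\in\mathbb Z}\Big(\frac{2\sin(\theta/2)}{\theta_l}\Big)^{2p+2},\qquad \kappa(\theta)=\sum_{l\in\mathbb Z}\theta_l^2\Big(\frac{2\sin(\theta/2)}{\theta_l}\Big)^{2p+2},$$
where $\theta_l=\theta+2\pi l$. These identities extend to complex $\theta$ by analyticity. For real $\theta$, we have $0<\mu\le1$. We need bounds in the region
$$\mathcal U=\{x+\mathrm iy:\ |x|\le\pi,\ |y|\le y_*(x)\},\qquad y_*(x)=\frac18\Big(\pi-|x|+\frac3{p+1}\Big).$$

**Lemma 2.** In $\mathcal U$, we have $|\mu|\ge0.4\,(2/\pi)^{2p+2}$ and $|\kappa|\le70|\mu|$.

*Proof.* By symmetry, let $\theta=x+\mathrm iy$ with $x,y\ge0$. Then $y\le0.59$ and $|\theta|^2\le1.04\pi^2$. With $\omega_0=1$ and $\omega_l=\theta/\theta_l$,
$$\mu=\Big(\frac{2\sin(\theta/2)}\theta\Big)^{2p+2}\sum_l\omega_l^{2p+2},\qquad \kappa=\Big(\frac{2\sin(\theta/2)}\theta\Big)^{2p+2}\theta^2\sum_l\omega_l^{2p}.$$
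The common factor has modulus at least $(2/\pi)^{2p+2}$, because
$$|\sin(\theta/2)|^2=\sin^2(x/2)+\sinh^2(y/2)\ge|\theta|^2/\pi^2.$$

We have $|\omega_{-1}|\le1$. For $l=1,-2,2,-3,\dots$, the numbers $|\theta_l|$ are at least $2\pi,3\pi,4\pi,5\pi,\dots$. Thus
$$\sum_{l\ne0,-1}|\omega_l|^{2p+2}\le1.04^2\sum_{j\ge2}j^{-4}<0.1,$$
$$|\theta|^2\sum_l|\omega_l|^{2p}\le1.04\pi^2\Big(2+1.04\sum_{j\ge2}j^{-2}\Big)<28.$$

It remains to show $|1+\omega_{-1}^{2p+2}|\ge\frac12$. Put $\xi=\pi-x$. If $(p+1)\xi\ge3$, we use
$$|\omega_{-1}|^2=1-\frac{4\pi\xi}{|2\pi-\theta|^2}\le e^{-\xi/4}$$
and obtain $|\omega_{-1}|^{2p+2}\le e^{-3/4}<\frac12$. Otherwise, $x>1.64$ and $y\le3/(4p+4)$. Then
$$|\arg(-\omega_{-1})|\le\frac yx+\frac y{2\pi-x}\le y.$$
So $\omega_{-1}^{2p+2}$ has an argument of modulus at most $3/2$, and its real part is nonnegative. $\square$

In particular,
$$|\kappa(\theta)+z\mu(\theta)|\ge70|\mu(\theta)|\ge c^{-p}\qquad(\theta\in\mathcal U,\ z\in\Gamma). \tag{5}$$

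### 3.2 The boundary space

Let $\rho_i=\exp(-2^{-i})$ and
$$Q(t)=\prod_{i=0}^{i_*}(1+\rho_it)^q.$$
This polynomial has degree $r$. Let $Y$ be the space of sequences $(y_j)_{j\ge0}$ for which $\sum_jy_jt^j=P(t)/Q(t)$ with a polynomial $P$ of degree less than $r$. Let $\mathcal C$ be the curve $x+\mathrm iy_*(x)$, $-\pi\le x\le\pi$.

**Lemma 3.** For $\theta\in\mathcal C$ and $\zeta=e^{\mathrm i\theta}$, the $\ell^2$-distance of $(\zeta^j)_{j\ge0}$ from $Y$ is at most $\sqrt{3p+3}\,e^{-q/146}$.

*Proof.* Consider the Blaschke product $\beta(t)=Q(t)^{-1}\prod_i(t+\rho_i)^q$, which satisfies $\beta(t)\beta(1/t)=1$. The polynomial $Q(t)(1-\beta(\zeta)\beta(t))$ has degree at most $r$ and vanishes at $t=1/\zeta$. Hence
$$\frac1{1-\zeta t}-\frac{\beta(\zeta)\beta(t)}{1-\zeta t}$$
generates a sequence in $Y$. Since $|\beta|=1$ on the unit circle, Parseval's identity bounds the distance by $|\beta(\zeta)|(1-|\zeta|^2)^{-1/2}$.

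Write $\zeta=-e^{-y\pm\mathrm i\xi}$ with $y=y_*(x)$ and $\xi=\pi-|x|\le8y$. From $1/(3p+3)\le y\le0.59$, we obtain $1-|\zeta|^2\ge y$. We also obtain an index $0\le i\le i_*$ with $y\le2^{-i}<2y$. For this index, $1-\rho_i^2\ge y$. The inequality $|1-e^{-w}|\le|w|$ for $\operatorname{Re}w\ge0$ gives $|1+\rho_i\zeta|^2\le73y^2$. Therefore
$$1-\Big|\frac{\zeta+\rho_i}{1+\rho_i\zeta}\Big|^2=\frac{(1-\rho_i^2)(1-|\zeta|^2)}{|1+\rho_i\zeta|^2}\ge\frac1{73}.$$
All other factors of $\beta(\zeta)$ have modulus at most one, so $|\beta(\zeta)|\le e^{-q/146}$. $\square$

The *boundary space* $X\subset\mathbb R^n$ is spanned by:

- the $4p$ unit vectors with indices outside $J$;
- the vectors $(y_{j-2p-1})_{j\in J}$ and $(y_{m-p-j})_{j\in J}$ for $y\in Y$, extended by zero.

Thus $\dim X\le4p+2r$. This space nearly contains all solutions of the homogeneous interior equations.

**Lemma 4.** Let $z\in\Gamma$, and let $w\in\mathbb C^n$ satisfy $((K+zM)w)_j=0$ for all $j\in J$. Then $w=w_X+w_J$, where $w_X\in X$, $w_J$ is supported in $J$, and
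$$\|w_J\|\le c^pe^{-q/146}\|w\|.$$

*Proof.* Extend $w$ by zero to $\mathbb Z$, and let $g$ be its convolution with the Fourier coefficients of $\kappa+z\mu$. Then $g$ vanishes on $J$ and outside $\{1-p,\dots,n+p\}$. It has at most $6p$ nonzero entries, so $\sum_i|g_i|\le c^p\|w\|$.

Inverting the convolution gives $w_j=\sum_i\gamma_{j-i}g_i$ with
$$\gamma_{-j}=\gamma_j=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm ij\theta}}{\kappa+z\mu}\,d\theta=\frac1{2\pi}\int_{\mathcal C}\frac{e^{\mathrm ij\theta}}{\kappa+z\mu}\,d\theta .$$
The change of contour is justified by (5) and periodicity. For $j\in J$ and $\zeta=e^{\mathrm i\theta}$, it follows that
$$w_j=\frac1{2\pi}\int_{\mathcal C}\frac{g_-(\zeta)\,\zeta^{j-2p-1}+g_+(\zeta)\,\zeta^{m-p-j}}{\kappa+z\mu}\,d\theta,$$
where
$$g_-(\zeta)=\sum_{i\le2p}g_i\zeta^{2p+1-i},\qquad g_+(\zeta)=\sum_{i>m-p}g_i\zeta^{i-m+p}.$$
As $|\zeta|\le1$, we have $|g_\pm|\le c^p\|w\|$.

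Define $w_X$ on $J$ by replacing both geometric sequences by their orthogonal projections onto $Y$. Outside $J$, set $w_X=w$. Lemma 3 and (5) give the estimate. $\square$

### 3.3 Splitting of the heat matrix

Let
$$S_*=\{u\in S:\ u^{(i)}(0)=u^{(i)}(1)\text{ for }0\le i<p\},\qquad X_*=X\cap S_*.$$
The periodic space $S_*$ contains every vector supported in $J$, so $S=S_*+X$. The heat matrices of these spaces almost obey the rule of inclusion and exclusion.

**Theorem 5.** For $0\le s\le16p$,
$$\|H_S(s)-H_{S_*}(s)-H_X(s)+H_{X_*}(s)\|\le c^pe^{-q/146}.$$

*Proof.* Fix $z\in\Gamma$, and write $Z=K+zM$ and $P_W=R_WZ$. Then $P_W$ is the Galerkin projector onto $W$, and $\|P_W\|\le c^p$ by (4). The matrices $Z$ and $R_W$ are symmetric. For $W'\subset W$, we have $R_WZR_{W'}=R_{W'}ZR_W=R_{W'}$. Multiplying out shows that
$$R_S-R_{S_*}-R_X+R_{X_*}=(I-P_X)(I-P_{S_*})R_S-\big[(I-P_{X_*})P_{S_*}R_X\big]^\top. \tag{6}$$

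For any $v$, the vector $w=(I-P_{S_*})v$ satisfies the assumption of Lemma 4. Decompose it as $w=w_X+w_J$. Then $(I-P_X)w=(I-P_X)w_J$, so the first term on the right of (6) has norm at most $c^pe^{-q/146}$.

If moreover $v\in X$, then $P_{S_*}v+w_J=v-w_X$ lies in both $S_*$ and $X$. Consequently,
$$(I-P_{X_*})P_{S_*}v=-(I-P_{X_*})w_J,$$
and the second term obeys the same bound.

Finally, insert (6) into (4). The length of $\Gamma$ is at most $cp^4$, and $|e^{sz}|\le c^p$ on $\Gamma$. $\square$

### 3.4 Localization of the periodic part

Let $C_k(g)$ denote the circulant of order $k$ whose eigenvalues in the Fourier basis are $g(2\pi j/k)$. Let the columns of $U\in\mathbb R^{n\times m}$ be the periodized cardinal B-splines, which form a basis of $S_*$. Then $U^\top MU=C_m(\mu)$ and $U^\top KU=C_m(\kappa)$. Hence $\|U\|\le c^p$ by (1), and
$$H_{S_*}(s)=UC_m(g_s)U^\top,\qquad g_s=\mu^{-1}e^{-s\kappa/\mu}.$$

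We approximate this circulant by the classical overlap-save scheme. Let $b_0=(p+1)q$, and let $b$ be the smallest power of two with $b\ge2db_0$. If $m\le b$, set $\widetilde C(g)=C_m(g)$. Otherwise, cut the $m$ indices into blocks of length $b$. To compute $\widetilde C(g)v$ on a block:

1. Extend the block cyclically by $b_0$ indices on either side.
2. Apply $C_{b+2b_0}(g)$ to the corresponding entries of $v$.
3. Keep the central $b$ entries of the result.

We now define
$$\widetilde H(s)=U\widetilde C(g_s)U^\top+H_X(s)-H_{X_*}(s). \tag{7}$$

**Theorem 6.** For $0\le s\le16p$, we have $\|\widetilde H(s)-H_S(s)\|\le c^pe^{-q/146}$.

*Proof.* By Lemma 2, $g_s$ is analytic and bounded by $c^p$ for $|\operatorname{Im}\theta|\le3/(8p+8)$. Its Fourier coefficients therefore satisfy
$$\sum_{|j|>b_0}|\hat g_s(j)|\le c^pe^{-3q/8}.$$

For a trigonometric polynomial $g$ of degree at most $b_0$, the retained entries involve no wrap-around within an extended block, so $\widetilde C(g)=C_m(g)$. For any $g$, we have $\|C_m(g)\|\le\sup_{\mathbb R}|g|$. Since each index lies in at most two extended blocks, also $\|\widetilde C(g)\|\le\sqrt2\sup_{\mathbb R}|g|$.

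Splitting the Fourier series of $g_s$ at $|j|=b_0$ gives $\|\widetilde C(g_s)-C_m(g_s)\|\le c^pe^{-3q/8}$. Theorem 5 completes the proof. $\square$

## 4 Construction of the multigrid method

The analysis in [6] uses a first order approximation property with a constant depending on $d$. We need one of order $p$ without this dependence. Its proof is given in the Appendix.

**Lemma 7.** For all $\ell\ge1$ and $u\in V_\ell$,
$$\|(I-T_{\ell-1})u\|_A\le h_\ell^{\,p}\,\|A_\ell^{p/2}u\|_A .$$

### 4.1 Smoothing by the heat flow

Fix a level $\ell\ge1$, write $A=A_\ell$, and put
$$t=16ph^2,\qquad B^\circ=\int_0^te^{-sA}\,ds,\qquad\Theta=208\,dp^5 .$$
The smoother $B^\circ$ has the error propagator $G^\circ=I-B^\circ A=e^{-tA}$. By (1), the eigenvalues $\lambda$ of $A$ satisfy $\lambda\le13dp^4h^{-2}$, and hence $t\lambda\le\Theta$.

The next lemma shows that $B^\circ$ may be perturbed without the errors accumulating over the levels.

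**Lemma 8.** Let $\eta=4^{-p}/10$. If $\|B_\ell-B^\circ\|_0\le\eta t/\Theta$, then (2) holds on level $\ell$ with $\varepsilon=4^{-p}$.

*Proof.* Let $u_\lambda$ be the coefficients of $u$ in an $L_2$-orthonormal eigenbasis of $A$, and set
$$\delta^2=\|u\|_A^2-\|G^\circ u\|_A^2=\sum_\lambda\lambda(1-e^{-2t\lambda})u_\lambda^2 .$$
Lemma 7 and the inequality $e^{2t\lambda}-1\ge(2t\lambda)^p/p!$ give
$$\|(I-T_{\ell-1})G^\circ u\|_A^2\le\sum_\lambda\lambda(h^2\lambda)^pe^{-2t\lambda}u_\lambda^2\le\frac{p!}{(32p)^p}\,\delta^2\le32^{-p}\delta^2.$$

By concavity, $1-e^{-2x}\ge x/(2\Theta)$ on $[0,\Theta]$. Therefore $t\|Au\|_0^2\le2\Theta\delta^2$. Write $G_\ell u=G^\circ u-v$ with $v=(B_\ell-B^\circ)Au$. Then
$$\|v\|_A^2\le\frac\Theta t\Big(\frac{\eta t}\Theta\Big)^2\|Au\|_0^2\le2\eta^2\delta^2,$$
$$|a(G^\circ u,v)|=|(G^\circ Au,v)_0|\le\frac{\eta t}\Theta\|Au\|_0^2\le2\eta\delta^2 .$$
Since $\eta\le1/40$, we conclude that
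$$\|u\|_A^2-\|G_\ell u\|_A^2\ge(1-4\eta-2\eta^2)\delta^2\ge0.89\,\delta^2,$$
$$\|(I-T_{\ell-1})G_\ell u\|_A\le(32^{-p/2}+\sqrt2\,\eta)\delta\le0.85\cdot4^{-p}\delta .$$
As $0.85^2<0.89$, this proves (2). $\square$

### 4.2 Choice of the smoother

Let
$$q=\lceil c_0(p+\log d)\rceil,$$
where the absolute constant $c_0\ge1$ is fixed in Theorem 9. By (3),
$$r=\mathcal O\big((p+\log d)\log p\big).$$
Let $\ell_0$ be the largest $\ell\le L$ with $2^\ell<12dr$. Then Section 3 applies on every level $\ell>\ell_0$. If $\ell_0=L$, the method consists of the exact solve alone.

In the tensor product B-spline basis, $B^\circ$ has the matrix
$$h^2\int_0^{16p}e^{-h^2s}\,(H_S(s)M)^{\otimes d}\,ds.$$
We define $B_\ell$ as the operator with the matrix
$$h^2\int_0^{16p}e^{-h^2s}\,(\widetilde H(s)M)^{\otimes d}\,ds. \tag{8}$$
This leads to our main result.

**Theorem 9.** There is an absolute constant $c_0$ with the following property. For the model problem and the spaces of Section 2, and for all $d\ge2$, $p\ge1$ and $L\ge0$, the V-cycle with one step of the smoother (8) satisfies
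$$\|E_L\|_A\le4^{-p}.$$

*Proof.* The operator $H_S(s)M$ is an $L_2$-contraction on $S$. By Theorem 6 and $M\le I$, the $L_2$ operator norm of $(\widetilde H(s)-H_S(s))M$ is
$$\|M^{1/2}(\widetilde H(s)-H_S(s))M^{1/2}\|\le\epsilon:=c^pe^{-q/146}.$$
For a sufficiently large absolute constant $c_0$, we have
$$2d\epsilon\le\frac{4^{-p}}{2080\,dp^5}=\frac\eta\Theta$$
for all $p$ and $d$. Expanding the tensor power in (8), we obtain
$$\|B_\ell-B^\circ\|_0\le t\big((1+\epsilon)^d-1\big)\le2d\epsilon t\le\eta t/\Theta.$$
Lemmas 8 and 1 now apply. $\square$

### 4.3 Comparison with the subspace corrected mass smoother

We recall the following facts from [6], with $\sigma=12h^{-2}$. The space $S$ is the $L_2$-orthogonal sum of subspaces $S^{(0)}$ and $S^{(1)}$. The first contains the constants, has dimension at least $m$, and satisfies $\|u'\|_0^2\le\sigma\|u\|_0^2$. The smoothing operator $\mathcal L$ is block diagonal with respect to the tensor products of these subspaces. On $S\otimes(S^{(0)})^{\otimes(d-1)}$, it satisfies $\mathcal L\ge(1+(d-1)\sigma)I$.

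**Proposition 10.** Let $d\ge3$ and $m\ge2p+2$. Let $0<\tau\le1$ satisfy the damping condition $\tau A\le\mathcal L$ of [6]. Then the two-grid operator $(I-T_{\ell-1})(I-\tau\mathcal L^{-1}A)^\nu$ has energy norm at least
$$\Big(1-\frac{13}{12(d-1)}\Big)^\nu.$$

*Proof.* The univariate coarse space has dimension $m/2+p$. Hence some $u\ne0$ in the span of the first $m/2+p+1\le m$ univariate discrete eigenfunctions is $a$-orthogonal to it. By the min-max principle, the eigenvalues involved are at most $1+\sigma$.

Regard $u$ as a function of $x_1$ on $\Omega$, normalized by $\|u\|_A=1$. Then $T_{\ell-1}u=0$. The function $Au$ also depends only on $x_1$, and $\|Au\|_0^2\le1+\sigma$. Thus
$$a(\mathcal L^{-1}Au,u)\le\frac{1+\sigma}{1+(d-1)\sigma}\le\frac{13}{12(d-1)}.$$
The operator $G=I-\tau\mathcal L^{-1}A$ is self-adjoint and nonnegative with respect to $a$. Jensen's inequality gives
$$a((I-T_{\ell-1})G^\nu u,u)=a(G^\nu u,u)\ge a(Gu,u)^\nu,$$
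which proves the claim. $\square$

## 5 Computational realization

We count operations in exact arithmetic and take the univariate matrices $K$, $M$ and the load vector as given. An elementary function evaluation counts as one operation. Dense symmetric eigenproblems, which occur only in the setup, are counted at their customary cubic cost. Unless $d$ is said to be fixed, all implied constants are absolute.

### 5.1 Implementation of the smoother

Diagonalize the circulants in (7) by Fourier transforms, and write $H_X$ and $H_{X_*}$ in their eigenbases. Stacking the three terms gives
$$\widetilde H(s)=F_2\,e^{-sD}F_1,$$
where $F_1$ and $F_2$ do not depend on $s$ and $D\ge0$ is diagonal. The factors $\mu^{-1}$ and the minus sign are included in $F_2$. The order $n'$ of $D$ satisfies
$$n'\le(1+1/d)m+2(4p+2r)\le(1+2/d)m. \tag{9}$$

The integral (8) can now be evaluated exactly. The vector of residuals tested with the B-splines is $h^dM^{\otimes d}$ times the coefficient vector of $f_\ell-A_\ell u$. The smoothing step multiplies this residual vector by
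$$h^{2-d}F_2^{\otimes d}\,\Phi\,F_1^{\otimes d}. \tag{10}$$
Here $\Phi$ is diagonal, with entries
$$\frac{1-e^{-16p\lambda}}{\lambda},\qquad\lambda=h^2+D_{j_1j_1}+\dots+D_{j_dj_d}.$$

### 5.2 The univariate operations

Consider a Toeplitz matrix with $\mathcal O(n)$ rows and columns which has bandwidth $\mathcal O(k)$ or only $k$ columns, where $k\le n$. It consists of $\mathcal O(n/k)$ Toeplitz blocks of order at most $k$. By the FFT, it and its transpose can be applied in $\mathcal O(n\log(k+1))$ operations.

**Mass, stiffness and transfer matrices.** Up to $\mathcal O(p^2)$ entries, $M$ and $K$ are banded Toeplitz matrices. By the two-scale relation of cardinal B-splines, the same holds for the prolongation once zeros are inserted between the coarse coefficients. Each of these matrices and its transpose thus costs $\mathcal O(n\log p+p^2)$.

**Periodic part.** Apart from its first and last $p$ rows, which have at most $p+1$ nonzero entries each, $U$ has one nonzero entry per row. It costs $\mathcal O(n+p^2)$. The Fourier transforms have length at most $2b\le8d(p+1)q$, and together they cost $\mathcal O(n\log(pd))$.

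**Boundary part.** The space $Y$ is spanned by $r$ shifts of the Taylor sequence of $1/Q$. Hence $X$ is spanned by $4p$ unit vectors and two Toeplitz blocks with $r$ columns, one of them with reversed rows. The eigenvector matrices of $X$ and $X_*$ are products of this spanning matrix with dense matrices of size $\mathcal O(r)\times\mathcal O(r)$. They and their transposes cost $\mathcal O(n\log r+r^2)$.

In summary, each univariate matrix that we need, including $F_1$ and $F_2$, can be applied in
$$\mathcal O\big(n\log(pd)+r^2\big) \tag{11}$$
operations.

### 5.3 Computational costs

**Theorem 11.** Let $d\ge2$, $n=2^L+p$ and $N=n^d$. The V-cycle of Theorem 9 can be set up and applied in
$$\mathcal O\Big(\min\big\{dN\log(pd)+d^3r^2n^{d-1},\ d^2rN\big\}\Big) \tag{12}$$
operations, where $r=\mathcal O((p+\log d)\log p)$. For fixed $d$, the cost is therefore both $\mathcal O(N\log p+n^{d-1}p^2\log^2p)$ and $\mathcal O(Np\log p)$.

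*Proof.* *Application on a level $\ell>\ell_0$.* We apply Kronecker products one coordinate direction at a time [3]. By (9), every intermediate array in (10) has at most $((1+2/d)n_\ell)^{d-1}\le e^2n_\ell^{d-1}$ lines in the current direction. The matrix $\Phi$ has at most $e^2n_\ell^d$ diagonal entries, each computable in $\mathcal O(d)$ operations.

The residual requires $3d$ directional sweeps. Starting from $y=u$ and $z=h^2u$, perform
$$(z,y)\leftarrow(M^{(i)}z+K^{(i)}y,\ M^{(i)}y),\qquad i=1,\dots,d,$$
where the superscript indicates the direction. Then $h^{d-2}z$ is the product of the stiffness matrix with $u$. The grid transfers require $2d$ sweeps. By (11), the work on level $\ell$ is
$$\mathcal O\big(dn_\ell^{d-1}(n_\ell\log(pd)+r^2)\big). \tag{13}$$

*Setup on a level $\ell>\ell_0$.* The symbols are sampled by the FFT. The boundary entries of $U$ and of the prolongation follow by knot insertion in $\mathcal O(p^3)$ operations. The required Taylor coefficients of $1/Q$ cost $\mathcal O(n_\ell r)$. The Gram matrices of the spanning set of $X$ require $\mathcal O(r)$ products of cost (11). Extracting bases of $X$ and $X_*$ and solving the eigenproblems costs $\mathcal O(r^3)$. Since $r\le n_\ell$ and $d\ge2$, all of this is covered by (13).

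*Coarsest level.* Fast diagonalization [10, 15] solves the problem in $\mathcal O(dn_{\ell_0}^{d+1})$ operations, including its setup. Since $n_{\ell_0}\le\min\{n,13dr\}$, this is covered by both expressions in (12).

*Summation.* For $\ell>\ell_0$, we have $n_{\ell-1}\le\frac34n_\ell$. The sum of (13) over the levels is thus bounded by a constant times its term for $\ell=L$. This gives the first bound in (12). For the second, note that $L>\ell_0$ implies $r\le n$, and that $\log(pd)=\mathcal O(r)$. $\square$

### 5.4 Full multigrid

Let $u$ solve the model problem, and let $u_\ell=T_\ell u$. Set $\tilde u_{\ell_0}=u_{\ell_0}$. For $\ell>\ell_0$, let $\tilde u_\ell$ be the result of one V-cycle started from $\tilde u_{\ell-1}$.

**Corollary 12.** Suppose that $\|u-u_\ell\|_A\le C_uh_\ell^\alpha$ for $\ell_0\le\ell\le L$ and some $0<\alpha\le p$. Then
$$\|u_L-\tilde u_L\|_A\le\frac{C_uh_L^\alpha}{2^p-1},$$
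and $\tilde u_L$ is computed within the bound (12).

*Proof.* We have $\|u_\ell-u_{\ell-1}\|_A\le\|u-u_{\ell-1}\|_A$ and $h_{\ell-1}^\alpha\le2^ph_\ell^\alpha$. By Theorem 9 and induction,
$$\|u_\ell-\tilde u_\ell\|_A\le4^{-p}\Big(1+\frac1{2^p-1}\Big)C_uh_{\ell-1}^\alpha\le\frac{C_uh_\ell^\alpha}{2^p-1}.$$
The coarse load vectors are obtained by restriction, and the costs again form a geometric sum. $\square$

### 5.5 Limitations

The constant $c_0$ produced by our proofs exceeds $10^5$, and we have not tried to reduce it. We have not implemented the method or analyzed rounding errors, so we make no claim about its speed in practice. On mapped domains or with variable coefficients, the cycle can serve as a preconditioner, but the rate $4^{-p}$ is proved for the model problem only.

## Appendix

We prove Lemma 7. Let $\mathcal A=-\Delta+1$ with Neumann boundary conditions. Its eigenfunctions are $\chi_k(x)=\prod_i\cos(\pi k_ix_i)$ for $k\in\mathbb N_0^d$, with eigenvalues $1+\pi^2|k|^2$.

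We first need an estimate for the continuous operator. Spline error bounds with the factor $(h/\pi)^\alpha$ are known (see [14]). The point here is that the remaining constant does not depend on $d$.

**Lemma 13.** For $\ell\ge0$ and $0\le\alpha\le p$,
$$\|(I-T_\ell)\mathcal A^{-\alpha/2}\|_A\le\frac\pi2\Big(\frac{h_\ell}\pi\Big)^\alpha .$$

*Proof.* In one variable, let $\psi_0=1$ and
$$\psi_k(x)=\sum_{j\in\mathbb Z}\Big(\frac k{k+2jm}\Big)^{p+1}\cos\big(\pi(k+2jm)x\big),\qquad0<k<m.$$
The distributional derivative of order $p+1$ of $\psi_k$ is the real part of $(\mathrm i\pi k)^{p+1}e^{\mathrm i\pi kx}\sum_je^{2\pi\mathrm ijmx}$. This is a combination of point masses at the knots, so $\psi_k\in S$. The frequencies $|k+2jm|$ are nonzero and distinct for distinct pairs $(k,j)$.

It follows that
$$\|\psi_k\|_0^2\le(1+\epsilon_k)\|\chi_k\|_0^2,\qquad\|\psi_k'\|_0^2\le(1+\epsilon_k)\|\chi_k'\|_0^2,$$
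where $\epsilon_0=0$ and, with $\xi=k/m\in(0,1)$,
$$\epsilon_k=\sum_{j\ne0}\Big(\frac\xi{\xi+2j}\Big)^{2p}\le\xi^{2p}\sum_{j\ne0}(\xi+2j)^{-2}\le\Big(\frac{\pi^2}4-1\Big)\xi^{2p}.$$
The last sum is even and convex in $\xi\in[-1,1]$, so we have bounded it by its value at $\xi=1$.

For a multi-index with Euclidean length $|k|<m$, let $\psi_k\in V_\ell$ be the tensor product of the $\psi_{k_i}$. Then
$$a(\psi_k,\chi_k)=\|\chi_k\|_A^2,\qquad\|\psi_k\|_A^2\le\|\chi_k\|_A^2\prod_i(1+\epsilon_{k_i}).$$
The squared relative error of the best approximation of $\chi_k$ by a multiple of $\psi_k$ is therefore at most
$$1-\prod_i(1+\epsilon_{k_i})^{-1}\le\sum_i\epsilon_{k_i}\le\Big(\frac{\pi^2}4-1\Big)\Big(\frac{|k|}m\Big)^{2\alpha}.$$
The errors for different $k$ involve disjoint sets of frequencies, so they are $a$-orthogonal.

Given $v=\sum_kv_k\chi_k$, approximate the terms with $|k|<m$ in this way and drop the others. Let $\Sigma_<$ and $\Sigma_\ge$ be the sums of $(|k|/m)^{2\alpha}v_k^2\|\chi_k\|_A^2$ over $|k|<m$ and $|k|\ge m$. Then
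$$\|(I-T_\ell)v\|_A\le\Big(\frac{\pi^2}4-1\Big)^{1/2}\Sigma_<^{1/2}+\Sigma_\ge^{1/2}\le\frac\pi2(\Sigma_<+\Sigma_\ge)^{1/2}\le\frac\pi2\Big(\frac h\pi\Big)^\alpha\|\mathcal A^{\alpha/2}v\|_A.\qquad\square$$

To pass to the discrete operator, we use the identity $A_\ell^{-1}=T_\ell\mathcal A^{-1}$ on $V_\ell$, as is customary in the analysis of parabolic problems [21].

*Proof of Lemma 7.* Let $y=A_\ell^{p/2}u$, $j=\lceil p/2\rceil$ and $h=h_\ell$. If $p$ is even, then $u=(T_\ell\mathcal A^{-1})^jz$ with $z=y$. If $p$ is odd, then
$$u=(T_\ell\mathcal A^{-1})^{j-1}T_\ell\mathcal A^{-1/2}z,\qquad z=\mathcal A^{-1/2}A_\ell^{1/2}y.$$
In both cases, $\|z\|_A=\|y\|_A$.

Apply $I-T_{\ell-1}$ to this representation. It commutes with the leftmost $T_\ell$, which may therefore be dropped when estimating the norm. Replace each of the other $j-1$ projectors by $I-(I-T_\ell)$ and expand. For each $0\le i\le j-1$, this produces $\binom{j-1}i$ terms of the form
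$$\pm(I-T_{\ell-1})\mathcal A^{-\alpha_0/2}(I-T_\ell)\mathcal A^{-\alpha_1/2}\cdots(I-T_\ell)\mathcal A^{-\alpha_i/2}z,$$
where $\alpha_0,\dots,\alpha_i$ are positive integers with sum $p$.

By Lemma 13 and $h_{\ell-1}=2h$, each such term has norm at most $\frac\pi2(\frac\pi4)^i(\frac{2h}\pi)^p\|y\|_A$. Since $1+\frac\pi4\le(\frac\pi2)^2$ and $2j-1\le p$, summation gives
$$\|(I-T_{\ell-1})u\|_A\le\frac\pi2\Big(1+\frac\pi4\Big)^{j-1}\Big(\frac{2h}\pi\Big)^p\|y\|_A\le h^p\|y\|_A.\qquad\square$$
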